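# Greedy and Robust Policies Are Suboptimal under Matrix Uncertainty: Sharp Fixed-Dimension Rates for Sequential Max-Min Bilevel Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader repeatedly interdicts a follower's linear program and observes his responses. She knows all the data except $d$ parameters of his constraint matrix. Borrero, Prokopyev and Sauré asked whether their time-stability bounds extend to this setting. We show that no policy has a bound in terms of the follower's size, even for $d=2$. We then find the sharp rates for approximate optimality, for fixed $d$, normalized costs and a fixed bound on the sensitivity of the uncertain constraints. For $d\ge2$, the best policy settles on an $\epsilon$-optimal action after $\Theta(\epsilon^{-(d-1)/2})$ periods in the worst case, whereas greedy and robust policies need $\Theta(\epsilon^{-(d+1)/2})$. For $d\ge4$ and a known horizon $T$, the corresponding regrets are $\Theta(T^{(d-3)/(d-1)})$ and $\Theta(T^{(d-1)/(d+1)})$. Within these ranges, each observation of a constraint's slack improves the optimal rates by exactly one dimension.

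*Key words:* bilevel programming, interdiction, learning, time-stability, regret, Macbeath regions

## 1. Introduction

In a max-min bilevel program, a *leader* restricts the options of a *follower* in order to maximize his minimum cost. When the interaction is repeated, a leader who is unsure of the follower's data can learn from his responses. Her *time-stability* is the number of periods after which she always acts optimally.

Borrero, Prokopyev and Sauré (2019), hereafter BPS, analyze *greedy and robust* policies, which in each period solve a robust version of the bilevel program. When the follower's costs are uncertain and his responses are observed, these policies have the best possible worst-case time-stability. When his constraint matrix is uncertain, BPS obtain bounds from responses only under a further hypothesis: either all constraints are equalities, or the leader sees a suitable slack in each period (their Proposition 6). Their conclusions ask whether this hypothesis can be dropped.

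We show that it cannot. With three follower activities and two uncertain coefficients, every policy has unbounded worst-case time-stability as the leader's action set varies. It is therefore natural to ask how quickly the leader can come within $\epsilon$ of the optimum, and whether greedy and robust policies remain optimal.

Suppose that all activities are known, the matrix depends affinely on a fixed number $d$ of unknown parameters, and the normalization and sensitivity assumptions of Section 2 hold. We prove the following worst-case rates.

| | Periods to stay $\epsilon$-optimal | Regret over $T$ periods |
|---|---|---|
| Greedy and robust policies | $\Theta(\epsilon^{-(d+1)/2})$ for $d\ge1$ | $\Theta(T^{(d-1)/(d+1)})$ for $d\ge1$ |
| Best policy | $\Theta(\epsilon^{-(d-1)/2})$ for $d\ge2$ | $\Theta(T^{(d-3)/(d-1)})$ for $d\ge4$ |
| Best policy, small $d$ | $O(\log^2(1/\epsilon))$ for $d=1$ | $O(\log^4T)$ for $d\le3$ |

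Thus greedy and robust policies pay for two dimensions that the problem does not have. They can be made to peel the uncertainty set in $1/\epsilon$ thin layers. An optimal policy instead tests promising parameters that lie deep inside the set.

Three lines of earlier work are closest to ours.

(i) *Sequential interdiction.* Borrero et al. (2016) treat shortest paths with unknown costs. Yang et al. (2021) show that greedy policies can need exponentially many periods there if only total costs are observed. Our leader sees the entire response, and our main lower bound covers all policies.

(ii) *Learning.* Jabbari et al. (2016) show that predicting the solutions of a linear program with unknown constraints admits no finite mistake bound unless precision is bounded. Their learner does not choose the inputs. Hiding the reward in a spherical cap, as we do in Section 5, is a known device for nonlinear bandits (Dong et al. 2021). Optimism is also known to be suboptimal in stochastic linear bandits (Lattimore and Szepesvári 2017).

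(iii) *Convexity.* The exponent $(d-1)/2$, and the projections onto a sphere in our proofs, come from polytope approximation (Dudley 1974, Bronshteyn and Ivanov 1975). Our policy borrows target levels from Lemaréchal et al. (1995) and deep query points from centerpoint methods (Basu and Oertel 2017), although our level sets are not convex. Its analysis uses a version of the packing bound for Macbeath regions of Arya et al. (2022).

Section 2 states the model and the main theorem. Section 3 analyzes greedy and robust policies, Section 4 constructs an optimal policy, and Section 5 proves the lower bound for all policies. Section 6 concludes. The geometric lemmas are proved in the appendix.

## 2. The Matrix Model

The leader's action set $X$ consists of the vectors $x\ge0$ with $Hx\le h$, where prescribed components must be integer. Let $F(\theta)$ be a matrix that depends affinely on $\theta\in\mathbb R^d$, and define

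$$Y(x,\theta):=\{y\ge0: F(\theta)y+Lx\le f\},$$

$$z(x,\theta):=\min_{y\in Y(x,\theta)}c^\top y,\qquad g(\theta):=\max_{x\in X}z(x,\theta).$$

The true parameter is $\theta^*$, and the full-information value is $z^*:=g(\theta^*)$. Write $\mathbb B$ for the Euclidean unit ball, and fix $\kappa\ge1$. We assume the following.

**A1:** The leader knows all the data except $\theta^*$. She knows a polytope $\mathcal U^0\subseteq\mathbb B$ containing $\theta^*$.

**A2:** $H$ and $h$ are nonnegative, $X$ is bounded, and $Lx\le f$ for all $x\in X$.

**A3:** $z(x,\theta)\ge-1$ for all $x\in X$ and $\theta\in\mathcal U^0$.

**A4:** For all $x\in X$, $\theta,\theta'\in\mathcal U^0$ and $y\in Y(x,\theta)$,

$$(F(\theta')-F(\theta))y\le\kappa\|\theta'-\theta\|\,(f-Lx).$$

Assumption A1 is the matrix model of BPS with all activities known from the start. The sign conditions in A2 are also theirs. They make $y=0$ feasible, so the normalization A3 gives $-1\le z\le0$.

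Assumption A4 is automatic for known rows. It holds for some $\kappa$ whenever the sets $Y(x,\theta)$ are uniformly bounded and no action reduces the right-hand side of an uncertain row to zero.

Let $\mathbb G(d,\kappa)$ be the class of these instances, with any number of variables and constraints. The letter $C$ denotes positive constants that may change from line to line. These constants, and those implicit in $O$, $\Omega$ and $\Theta$, depend only on $d$ and $\kappa$.

**Remark 1.** In our examples $\theta$ ranges over a box in $[-1,1]^d$, and A4 holds with constant $1/d$. Dividing $\theta$ by $\sqrt d$ places such an example in $\mathbb G(d,1)$.

### 2.1. Feedback

In period $t=0,1,\dots$ the leader chooses $x^t$. She observes an optimal response $y^t$ and its cost $z^t=z(x^t,\theta^*)$. BPS call this *Response-Perfect* feedback, and use the update

$$\mathcal U^{t+1}:=\{\theta\in\mathcal U^t: y^t\in Y(x^t,\theta)\}.$$

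Each $\mathcal U^t$ is a polytope containing $\theta^*$. General policies may use the history in any measurable way. A *slack reading* additionally reveals the true slack at $y^t$ of one row, which the leader chooses after seeing $y^t$. No readings are allowed unless stated otherwise.

**Lemma 1.** *Let $x\in X$, $q\in\mathcal U^0$, $y\in Y(x,q)$ and $r\ge0$. Then $y/(1+\kappa r)$ has cost at most $c^\top y+\kappa r$, and it belongs to $Y(x,p)$ for every $p\in\mathcal U^0$ with $\|p-q\|\le r$. Consequently, $g$ is $\kappa$-Lipschitz, and*

$$z(x^t,p)\le z^t+\kappa\operatorname{dist}(p,\mathcal U^{t+1})\qquad\text{for all }p\in\mathcal U^0.\tag{1}$$

*Proof.* By A4, $F(p)y\le(1+\kappa r)(f-Lx)$. The cost bound follows from $c^\top y\ge-1$. Taking $y$ optimal shows that each $z(x,\cdot)$, and hence $g$, is $\kappa$-Lipschitz. For (1), take $y=y^t$ and let $q$ be the point of $\mathcal U^{t+1}$ nearest to $p$. ∎

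### 2.2. Optimality Criteria

Define the *$\epsilon$-time-stability* and the *regret* by

$$\tau_\epsilon:=\min\{t: z^s\ge z^*-\epsilon\text{ for all }s\ge t\},\qquad R_T:=\sum_{t<T}(z^*-z^t).$$

The criterion of BPS is $\tau_0$. A policy may depend on $\kappa$, and on $\epsilon$ or $T$. Randomized policies are evaluated in expectation.

The robust value of an action is

$$z_E^t(x):=\min\{c^\top y: y\in Y(x,\theta)\text{ for all }\theta\in\mathcal U^t\}.$$

**Definition 1.** A policy is *greedy and robust with tolerance* $\epsilon\ge0$ if it chooses $x^t\in\arg\max_{x\in X}z_E^t(x)$ until the first period with $z_E^t(x^t)-z^t\le\epsilon$, and then repeats that action forever. We denote this class by $\Lambda_\epsilon$. The policies of BPS form $\Lambda_0$.

**Theorem 1.** *Fix $d\ge1$ and $\kappa\ge1$. For all sufficiently small $\epsilon>0$ and all $T\ge2$, the following hold in the worst case over $\mathbb G(d,\kappa)$.*

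*(i) Every policy in $\Lambda_\epsilon$ has $\tau_\epsilon=\Theta(\epsilon^{-(d+1)/2})$. Every policy in $\Lambda_0$ has $R_T=\Theta(T^{(d-1)/(d+1)})$.*

*(ii) The best achievable $\tau_\epsilon$ is $\Theta(\epsilon^{-(d-1)/2})$ if $d\ge2$, and $O(\log^2(1/\epsilon))$ if $d=1$.*

*(iii) The best achievable $R_T$ is $\Theta(T^{(d-3)/(d-1)})$ if $d\ge4$, and $O(\log^4T)$ if $d\le3$.*

*(iv) If $B<d$ slack readings are allowed in total, then (ii) and (iii) hold with $d-B$ in place of $d$.*

*The upper bounds in (ii)–(iv) are attained by deterministic policies, and the lower bounds hold for randomized ones. All bounds hold however the follower breaks ties.*

## 3. Greedy and Robust Policies

This section proves Theorem 1(i).

### 3.1. Upper Bound

The upper bound rests on the fact that a convex set cannot shrink substantially too often.

**Lemma 2.** *Let $\mathcal U^0\supseteq\mathcal U^1\supseteq\cdots$ be nonempty compact convex subsets of $\mathbb B$, and put $r_t:=\max_{p\in\mathcal U^t}\operatorname{dist}(p,\mathcal U^{t+1})$. Then $\sum_t r_t^{(d+1)/2}\le C$.*

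**Proposition 1.** *On $\mathbb G(d,\kappa)$, policies in $\Lambda_\epsilon$ with $\epsilon>0$ satisfy $\tau_\epsilon\le C\epsilon^{-(d+1)/2}$, and policies in $\Lambda_0$ satisfy $R_T\le CT^{(d-1)/(d+1)}$.*

*Proof.* By Lemma 1, $y^t/(1+\kappa r_t)$ is feasible for every $p\in\mathcal U^t$. Also $z_E^t(x)\ge z(x,\theta^*)$ for all $x$. Hence, up to and including the stopping period,

$$z^*\le z_E^t(x^t)\le z^t+\kappa r_t.$$

The action repeated after stopping is therefore $\epsilon$-optimal. Every earlier period has $r_t>\epsilon/\kappa$, so Lemma 2 bounds the number of such periods. For $\epsilon=0$ we have $R_T\le\kappa\sum_{t<T}r_t$, and the second claim follows from Lemma 2 and Hölder's inequality. ∎

### 3.2. A Matching Example

**Proposition 2.** *Let $d,b\ge1$, and put $m=2^b$, $D=d(d+2)$ and $\gamma=1/(4Dm^2)$. There is an instance in $\mathbb G(d,1)$ on which every greedy and robust policy, with any tolerance, has*

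$$z^t=z^*-\gamma\qquad\text{for all }t<m^{d+1}.$$

*It has $X=\{0,1\}^{(d+1)b+1}$ and $O(b^2)$ follower variables and constraints. Exactly $d$ matrix entries are uncertain. They lie in one row and range over independent intervals.*

*Proof.* The leader chooses a bit $x_0$ and the binary digits of $v\in\{0,\dots,m-1\}^{d-1}$ and $k\in\{0,\dots,m^2-1\}$. For $\theta\in[0,1]^d$, define

$$\phi_{v,k}(\theta):=\frac1D\Big(\frac2m\sum_{j<d}v_j\theta_j-d\,\theta_d+\frac{k+1-\|v\|^2}{m^2}\Big),\qquad \omega(x):=\gamma+\gamma(1-x_0)\Big(1-\frac k{m^2}\Big).$$

The follower minimizes $-y_1-(1-\omega(x))y_2$ over $y\ge0$, subject to

$$y_1+y_2\le1,\qquad y_1\le1-x_0,\qquad(1+\phi_{v,k}(\theta))y_1+y_2\le1.\tag{2}$$

*Linear form.* The coefficients are polynomials of degree at most two in the leader's bits, so the standard product linearization applies. For $j\in\{1,2\}$ and each set $J$ of one or two bits, add an activity $y_{j,J}\ge0$ with

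$$y_{j,J}\le y_j,\qquad y_{j,J}\le x_i\ \ (i\in J),\qquad y_j-y_{j,J}\le\sum_{i\in J}(1-x_i).$$

These constraints force $y_{j,J}=y_j\prod_{i\in J}x_i$. Add also $d$ activities equal to $v_1y_1,\dots,v_{d-1}y_1,y_1$, using pairs of homogeneous linear inequalities. Each $\theta_j$ then occurs in a single matrix entry.

The zero vector is always feasible and costs are at least $-1$, so A2 and A3 hold. The uncertain row has right-hand side $1$, and

$$\|\nabla\phi_{v,k}\|\le\sqrt{4(d-1)+d^2}\,/D\le1/d.$$

Since $y_1\le1$, Remark 1 applies.

*Robust values.* If $x_0=1$, then $z_E^t(x)=-1+\gamma$. If $x_0=0$, put $\Phi=\max_{\theta\in\mathcal U^t}\phi_{v,k}(\theta)$. From (2),

$$z_E^t(x)=\begin{cases}-1,&\Phi\le0,\\ \min\{-1/(1+\Phi),\ -1+\omega(x)\},&\Phi>0.\end{cases}$$

Thus $z_E^t(x)\le-1+\omega(x)$. Equality holds if $\Phi\ge4\gamma$, because $1/(1+4\gamma)\le1-2\gamma\le1-\omega(x)$.

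*Responses.* Let $\theta^*=(0,\dots,0,1)$. Then $\phi_{v,k}(\theta^*)\le0$ for all $(v,k)$. Every action with $x_0=0$ has cost $-1$ and the unique response $(y_1,y_2)=(1,0)$. Playing it adds exactly the inequality $\phi_{v,k}\le0$ to the uncertainty set. Actions with $x_0=1$ are optimal, and $z^*=-1+\gamma$.

*Order of play.* We claim that, unless it stops, the policy keeps $x_0=0$ and plays all $m^{d+1}$ pairs $(v,k)$ in nondecreasing order of $k$. To each pair $(w,l)$ associate the point

$$p_{w,l}:=\Big(\frac wm,\ \frac{\|w\|^2+l}{dm^2}\Big)\in[0,1]^d.$$

Substitution gives

$$\phi_{v,k}(p_{w,l})=4\gamma\,(1+k-l-\|v-w\|^2).\tag{3}$$

Suppose that all pairs with $k<l$ have been played, none with $k>l$ has been played, and $(w,l)$ is unplayed. By (3), the point $p_{w,l}$ satisfies every inequality added so far, and $\phi_{w,l}(p_{w,l})=4\gamma$. So $(w,l)$ has robust value $-1+\gamma(2-l/m^2)$.

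This strictly exceeds the robust values of the played pairs, of the pairs with $k>l$, and of the actions with $x_0=1$. The policy must therefore choose an unplayed pair with $k=l$, and the claim follows by induction. If the policy stops earlier, it repeats an action of cost $-1$. ∎

To bound $\tau_\epsilon$ from below, take the largest $m$ with $\gamma>\epsilon$. To bound $R_T$, take the smallest $m$ with $m^{d+1}\ge T$. Together with Proposition 1, this proves Theorem 1(i).

**Remark 2.** In this example $\mathcal U^t$ is exactly the set of parameters consistent with the history, and $z_E^t(x)=\max_{\theta\in\mathcal U^t}z(x,\theta)$. A sharper update of the uncertainty set therefore cannot repair these policies.

## 4. An Optimal Policy

Put $a:=(d-1)/2$ and $\sigma:=2^{-d-3}$. For a convex body $K$ and $p\in K$, let

$$M_K(p):=(K-p)\cap(p-K).$$

The set $p+M_K(p)$ is the *Macbeath region* of $p$. We call $\operatorname{vol}M_K(p)$ the *depth* of $p$ in $K$, and $p+\sigma M_K(p)$ its *cell*.

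### 4.1. Geometric Results

The first lemma says that cutting off a point more than halves the depth of its neighbors.

**Lemma 3.** *Let $K'\subseteq K$ be convex bodies, $p\in K$ and $q\in\operatorname{int}K'$. If the cells of $p$ and $q$ in $K$ intersect and $\operatorname{vol}M_K(q)\le2\operatorname{vol}M_{K'}(q)$, then $p\in K'$.*

The second is a version of Theorem 4.2 of Arya et al. (2022). We give a direct proof because our bodies may be arbitrarily thin.

**Lemma 4.** *Let $K\subseteq2\mathbb B$ be a convex body and $\rho,\delta>0$. Let $S$ be a finite set of points with pairwise disjoint cells. Suppose that each $p\in S$ has depth in $(\delta/2,\delta]$ and satisfies $p+\rho\mathbb B\subseteq K$. Then*

$$|S|\le C\min\{\delta\rho^{-d},\ \delta^{-(d-1)/(d+1)}\}.$$

The third is needed only for regret. It supplies a point that cannot be cut off deeply unless many others are cut off too. On the positive integers, define the nonincreasing function

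$$\psi(n):=\begin{cases}n^{-1/a},&d\ge4,\\ \ln(2n)/n,&d\le3.\end{cases}$$

**Lemma 5.** *Every set $S\subseteq\mathbb B$ of $n\ge1$ points contains a point $p$ such that, for every closed convex set $K'$ that meets $\mathbb B$,*

$$\operatorname{dist}(p,K')\le C\,|S\setminus K'|\,\psi(n).$$

### 4.2. The Policy

To *probe* a parameter $p\in\mathcal U^0$ means to play a maximizer of $z(\cdot,p)$. The policy maintains an incumbent $\bar x$ and numbers $\underline z,\overline z$ with

$$\underline z\le z(\bar x,\theta^*)\le z^*\le\overline z.\tag{4}$$

**Algorithm 1** (tolerance $0<\epsilon<1$). Start with $\bar x=0$, $\underline z=-1$ and $\overline z=0$. While $\Delta:=\overline z-\underline z>\epsilon$, perform the following *round*. Afterwards play $\bar x$ forever.

1. Put $\ell:=\overline z-\Delta/3$ and $\rho:=\Delta/(12\kappa)$. Fix a finite $G\subseteq\mathcal U^0$ such that every point of $\mathcal U^0$ is within distance $\rho$ of $G$. Throughout the round, with $t$ the current period, write
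$$K^t:=\mathcal U^t+2\rho\mathbb B,\qquad P^t:=\{p\in G: g(p)\ge\ell,\ \operatorname{dist}(p,\mathcal U^t)\le\rho\}.$$

2. For $\delta=2^{-j}\operatorname{vol}(2\mathbb B)$, $j=0,1,\dots$, as long as $\delta\ge\operatorname{vol}(\rho\mathbb B)$, perform a *phase*:

   (a) Among the points of $P^t$ with depth greater than $\delta/2$ in $K^t$, choose an inclusion-maximal set $S$ with pairwise disjoint cells. Keep $S$ fixed during the phase.

   (b) While $S\cap K^t\ne\emptyset$, probe the point that Lemma 5 selects from $S\cap K^t$. If the observed cost is at least $\ell-\Delta/3$, the probe *succeeds*: make its action the incumbent, increase $\underline z$ by $\Delta/4$, and end the round.

3. If no probe succeeds, decrease $\overline z$ by $\Delta/4$.

The policy uses full-information solutions at finitely many parameters. Our bounds concern periods and regret, not running time.

**Proposition 3.** *On $\mathbb G(d,\kappa)$, Algorithm 1 certifies an $\epsilon$-optimal action after $O(\epsilon^{-a})$ periods if $d\ge2$, and after $O(\log^2(2/\epsilon))$ periods if $d=1$. Its regret during these periods is $O(\epsilon^{1-a})$ if $d\ge4$, and $O(\log^4(2/\epsilon))$ if $d\le3$.*

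*Proof.* Consider a round at whose start (4) holds.

*Failed probes.* Suppose that probing $p$ fails in period $t$, and let $r=\operatorname{dist}(p,\mathcal U^{t+1})$. By (1),

$$\kappa r\ge g(p)-z^t\ge\ell-z^t>\Delta/3=4\kappa\rho.$$

Hence $\operatorname{dist}(p,K^{t+1})=r-2\rho>r/2$. In particular $p\notin K^{t+1}$, so a phase makes at most $|S|$ probes. Moreover,

$$z^*-z^t\le\Delta/3+\ell-z^t\le2\kappa r\le4\kappa\operatorname{dist}(p,K^{t+1}).\tag{5}$$

*Depths halve.* We claim that every point of $P^t$ has depth at most $\delta$ when phase $\delta$ starts, and at most $\delta/2$ when it ends without success. The first statement holds initially because $K^t\subseteq2\mathbb B$. By induction, it suffices to deduce the second statement from the first.

Let $K\supseteq K'$ be the bodies at the start and end of the phase, so that $S\cap K'=\emptyset$. Suppose that a point $q$ remaining in $P^t$ has depth greater than $\delta/2$ in $K'$. Its depth in $K$ then lies in $(\delta/2,\delta]$, so it was eligible in step 2(a). By maximality, its cell in $K$ meets the cell of some $p\in S$. Lemma 3 gives $p\in K'$, a contradiction.

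*Correctness.* Every $p\in P^t$ satisfies $p+\rho\mathbb B\subseteq K^t$, and so has depth at least $\operatorname{vol}(\rho\mathbb B)$. If no probe succeeds, the claim shows that $P^t$ is empty after the last phase. The point $p\in G$ nearest to $\theta^*$ then has $g(p)<\ell$. By Lemma 1,

$$z^*<\ell+\kappa\rho=\overline z-\Delta/4.$$

A successful probe has cost at least $\underline z+\Delta/3$. In both cases (4) is preserved, and $\Delta$ is multiplied by $3/4$.

*Number of periods.* Put $\delta_*=\rho^{(d+1)/2}$. The claim allows us to apply Lemma 4 to the set $S_\delta$ of phase $\delta$:

$$|S_\delta|\le C\rho^{-a}\min\{\delta/\delta_*,\ (\delta_*/\delta)^{(d-1)/(d+1)}\}.\tag{6}$$

For $d\ge2$, this bound decays geometrically on both sides of $\delta_*$. A round therefore takes $O(\Delta^{-a})$ periods, and all rounds together take $O(\epsilon^{-a})$. For $d=1$, each phase takes $O(1)$ periods. There are $O(\log(2/\epsilon))$ rounds, each with $O(\log(2/\epsilon))$ phases.

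*Regret.* Successful probes contribute at most $\sum\Delta\le4$ in total. Within a phase let $n_t=|S\cap K^t|$. By (5) and Lemma 5, the failed probes of the phase contribute at most

$$C\sum_t(n_t-n_{t+1})\psi(n_t)\le C\sum_{j=1}^{|S|}\psi(j).$$

For $d\ge4$, this is $O(|S|^{1-1/a})$. Summing with (6) gives $O(\Delta^{1-a})$ per round and $O(\epsilon^{1-a})$ overall. For $d\le3$, it is $O(\log^2(2/\epsilon))$ in each of $O(\log^2(2/\epsilon))$ phases. ∎

The remaining periods add at most $\epsilon T$ to the regret. Take $\epsilon=T^{-1/a}$ for $d\ge4$ and $\epsilon=1/T$ for $d\le3$. This proves the upper bounds in Theorem 1(ii) and (iii).

### 4.3. Slack Readings

For the upper bounds in Theorem 1(iv), we begin with $B$ periods of the dimension reduction used by BPS. In each, play a maximizer of $z_E^t$. If $z^t=z_E^t(x^t)$, the action is optimal and we repeat it forever.

Otherwise $y^t$ violates some row $j$ for some $\theta\in\mathcal U^t$, while satisfying it for $\theta^*$. The affine function $F_j(\theta)y^t$ is then nonconstant on $\mathcal U^t$. Read the slack of row $j$ and add the resulting equation to the uncertainty set.

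After $B$ readings, this set lies in a unit ball of an affine subspace of dimension $d-B$. In orthonormal coordinates we have an instance of $\mathbb G(d-B,\kappa)$, on which we run Algorithm 1. The initial periods add at most $B$ to both criteria.

## 5. Lower Bounds for All Policies

The remaining lower bounds hold already when the follower solves a continuous knapsack problem.

**Proposition 4.** *Let $0\le B\le d-2$, $0<\eta\le1$ and $\gamma=\eta/(4d(d+1))$. There is an instance in $\mathbb G(d,1)$ with random $\theta^*$, having $d+1$ follower variables and $d+2$ follower constraints, with the following property. For every policy that uses at most $B$ slack readings, with probability at least $2^{-d-1}$,*

$$z^t\le z^*-\gamma\qquad\text{for all }t<n:=\lfloor\eta^{-(d-B-1)/2}/C\rfloor.$$

*Proof.* Let $\Sigma_+$ be the nonnegative part of the unit sphere. Choose $u_1,\dots,u_N\in\Sigma_+$ so that every point of $\Sigma_+$ is within distance $\sqrt\eta$ of some $u_i$. The leader uses at most one of $N$ resources:

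$$X=\Big\{x\in\mathbb Z_+^N:\sum_ix_i\le1\Big\}.$$

For $\theta\in[-1,1]^d$, the follower solves

$$\min\Big\{-\frac1{2d}\sum_{j=0}^dy_j:\ 0\le y_j\le\alpha_j\ (0\le j\le d),\ \ \sum_{j=1}^d(d+\theta_j)y_j\le\beta\Big\}.$$

Write $\alpha=(\alpha_1,\dots,\alpha_d)$. Define $f$ and $L$ by prescribing the right-hand sides

$$(\alpha_0,\alpha,\beta)=\begin{cases}(d,\ \mathbf 1,\ d(d+1)),&x=0,\\(d-\|u_i\|_1,\ u_i,\ d\|u_i\|_1+1-\eta),&x=e_i.\end{cases}$$

Assumptions A2 and A3 hold. In both cases $\|\alpha\|\le\beta/d$, so Remark 1 applies.

Call an action a *miss* if $x=0$, or if $x=e_i$ and $u_i^\top\theta^*\le1-\eta$. After a miss, the unique response sets every variable to its upper bound, and its cost is at most $-1/2$.

If $\theta^*\in\Sigma_+$, then $u_i^\top\theta^*\ge1-\eta/2$ for some $i$. Under action $e_i$, setting all variables to their upper bounds exceeds the budget by at least $\eta/2$. The weights are at most $d+1$, so the follower must give up at least $\eta/(2(d+1))$ units. Hence $z^*\ge-1/2+\gamma$, and every miss loses at least $\gamma$.

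Draw $\theta^*$ uniformly from the whole unit sphere, and fix the policy's random choices. Consider a fictitious run of $n$ periods in which every action is answered as a miss. In this run, a reading of the knapsack row returns $\beta-\sum_{j\ge1}(d+\theta_j^*)\alpha_j$. On impossible histories, let the policy play $0$ and read nothing. If all $n$ fictitious actions are misses, then by induction the real run coincides with the fictitious one.

The fictitious run depends on $\theta^*$ only through at most $B$ adaptively chosen linear measurements. By orthogonalizing and adding measurements, we may assume that there are exactly $B$, in orthonormal directions. Put $d'=d-B\ge2$. Rotation invariance, applied after each measurement, gives two facts:

- Given the measurements, $\theta^*$ is uniform on a sphere of dimension $d'-1$.
- The radius of that sphere has the law of $\|(\theta_1^*,\dots,\theta_{d'}^*)\|$, whatever the policy.

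Choose $r_0>0$, depending only on $d$, so that this radius is below $r_0$ with probability at most $2^{-d-2}$.

Condition on measurements that give radius at least $r_0$. The $n$ fictitious actions are now fixed. An action $e_i$ is a miss unless $\|\theta^*-u_i\|<\sqrt{2\eta}$, which has conditional probability $O(\eta^{(d'-1)/2})$. If the constant in the definition of $n$ is large enough, all $n$ actions are misses except with conditional probability at most $2^{-d-2}$.

Finally, $\theta^*\in\Sigma_+$ with probability $2^{-d}$. The required event thus has probability at least $2^{-d}-2\cdot2^{-d-2}=2^{-d-1}$. ∎

Taking $\gamma=2\epsilon$ gives $\mathbb E\,\tau_\epsilon=\Omega(\epsilon^{-(d'-1)/2})$. Taking $\eta$ to be a sufficiently small multiple of $T^{-2/(d'-1)}$ gives $n\ge T$, and hence $\mathbb E\,R_T=\Omega(T^{(d'-3)/(d'-1)})$. By averaging, each bound holds for some fixed $\theta^*$. This completes the proof of Theorem 1.

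The follower's size does not depend on $\eta$. Letting $\eta\to0$, which increases the number of leader resources, answers the question of BPS.

**Corollary 1.** *Let $d\ge2$. Every policy that uses at most $d-2$ slack readings has unbounded worst-case time-stability $\tau_0$ over the instances in $\mathbb G(d,1)$ with $d+1$ follower variables and $d+2$ follower constraints.*

With $d$ readings, the procedure of Section 4.3 gives $\tau_0\le d$, as in Proposition 6(ii) of BPS. Corollary 1 shows that at most one of these readings could be saved.

## 6. Conclusions

Under matrix uncertainty, responses alone give no time-stability bound in terms of the follower's size. Under A1–A4 and for fixed $d\ge2$, the optimal $\epsilon$-time-stability has order $\epsilon^{-(d-1)/2}$. Greedy and robust policies miss it by a factor of order $1/\epsilon$, although they are worst-case optimal under cost uncertainty.

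We have not determined the exact order of the optimal regret for $d=2,3$, or of the optimal $\epsilon$-time-stability for $d=1$. We also leave open whether $d-1$ slack readings give a bound on $\tau_0$ in terms of the follower's size, and how the rates change when activities must be discovered as well.

## Appendix: Proofs of the Geometric Results from Sections 3 and 4

**Proof of Lemma 2.** Let

$$\Psi_t:=\int_{\|w\|=4}\operatorname{dist}(w,\mathcal U^t)\,dw,$$

with counting measure if $d=1$. The integrand is nondecreasing in $t$, and $0\le\Psi_t\le C$.

Suppose that $r=r_t>0$, and note that $r\le2$. Choose $p\in\mathcal U^t$ at distance $r$ from $\mathcal U^{t+1}$. Let $q$ be its nearest point there, and put $u=(p-q)/r$. The ray from $p$ in direction $u$ meets the sphere at a point $w_0$ with $\|w_0-p\|\ge3$.

Take $w$ on the sphere with $\|w-w_0\|\le\sqrt r$. Then $s:=u^\top(w-p)\ge1$, and the component of $w-p$ orthogonal to $u$ has norm at most $\sqrt r$. Therefore

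$$\operatorname{dist}(w,\mathcal U^t)\le\sqrt{s^2+r}\le s+r/2,\qquad\operatorname{dist}(w,\mathcal U^{t+1})\ge u^\top(w-q)=s+r.$$

These points $w$ have measure at least $r^{(d-1)/2}/C$. Thus $\Psi_{t+1}-\Psi_t\ge r^{(d+1)/2}/C$, and we sum over $t$. ∎

**Proof of Lemma 3.** The first step is the classical overlap property of Macbeath regions (Ewald et al. 1970). Write $p+\sigma\xi=q+\sigma\xi'$ with $\xi\in M_K(p)$ and $\xi'\in M_K(q)$, and put $e=p-q$. Averaging $p+\xi$ with $q-\xi'$, and $p-\xi$ with $q+\xi'$, shows that

$$q-\frac{1-\sigma}{2\sigma}e\in K,\qquad q+\frac{1+\sigma}{2\sigma}e\in K.$$

Hence $e\in4\sigma M_K(q)$.

Next put $M=M_{K'}(q)\subseteq M_K(q)$. Take a nonzero $w\in M_K(q)$, and let $\lambda$ be its norm when $M$ is the unit ball. The sets $\frac12(M+sw)$, for $s\in[-1,1]$, lie in $M_K(q)$. Values of $s$ spaced $2/\lambda$ apart give at least $\lambda$ such sets with disjoint interiors. Therefore

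$$\lambda2^{-d}\operatorname{vol}M\le\operatorname{vol}M_K(q)\le2\operatorname{vol}M.$$

It follows that $M_K(q)\subseteq2^{d+1}M$. Since $4\sigma\cdot2^{d+1}=1$, we get $e\in M$, and so $p=q+e\in K'$. ∎

**Proof of Lemma 4.** For $w>0$ let $S_w:=\{p\in S:p+w\mathbb B\subseteq K\}$. We prove that

$$|S\setminus S_w|\le Cw/\delta,\qquad|S_w|\le C\delta/w^d.\tag{7}$$

The lemma follows by taking $w=\rho$, for which $S_w=S$, and $w=\delta^{2/(d+1)}$. Write $h_K(v)=\max_{q\in K}v^\top q$.

*First inequality.* If $p\notin S_w$, there is a unit vector $u$ with $h_K(u)<u^\top p+w$. By symmetry of $M_K(p)$, every $q\in p+M_K(p)$ satisfies $h_K(u)<u^\top q+2w$. Some coordinate of $u$ has absolute value at least $1/\sqrt d$. So a step of length $2\sqrt d\,w$ from $q$, in one of the $2d$ signed coordinate directions, leaves $K$.

By Fubini's theorem, the points of $K$ with this property have total volume at most $Cw$. The cells are disjoint and each has volume at least $\sigma^d\delta/2$, which gives the inequality.

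*Second inequality.* For $p\in S_w$, consider the polar body

$$Q:=\{v: v^\top(q-p)\le1\text{ for all }q\in K\}\subseteq w^{-1}\mathbb B.$$

By John's theorem (John 1948), there are a point $v_0$ and an ellipsoid $J$ centered at the origin with $v_0+J\subseteq Q\subseteq v_0+dJ$. Since $0\in Q$, we have $Q\subseteq2dJ$. Taking polars and using symmetry gives $J^\circ/(2d)\subseteq M_K(p)$. Because $\operatorname{vol}J\cdot\operatorname{vol}J^\circ=(\operatorname{vol}\mathbb B)^2$, it follows that

$$\operatorname{vol}J^\circ\le C\delta,\qquad\operatorname{vol}V_p\ge\frac1{C\delta},\qquad\text{where }V_p:=v_0+\tfrac12J.$$

We show that the sets $V_p$ have bounded overlap. For $v\in\mathbb R^d$, define the cap

$$Z(v):=\{q\in K:v^\top q\ge h_K(v)-2\}.$$

Suppose that $v\in V_p$. Then $h_K(v)\le v^\top p+1$, and $v^\top\xi\ge-1$ for all $\xi\in M_K(p)$. So $Z(v)$ contains the cell of $p$.

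Also $v+\frac12J\subseteq Q$. For $q\in Z(v)$ and $\zeta\in J$, this gives

$$\tfrac12\zeta^\top(q-p)\le1-v^\top(q-p)\le3.$$

Hence $Z(v)\subseteq p+6J^\circ$, and $\operatorname{vol}Z(v)\le C\delta$.

Such a cap contains at most $C$ of the disjoint cells. Each $v$ therefore lies in at most $C$ of the sets $V_p$. All these sets lie in $w^{-1}\mathbb B$, so comparing volumes proves (7). ∎

**Proof of Lemma 5.** For an integer $k\ge1$ and $0<s\le2$, call $p\in S$ *$(k,s)$-exposed* if there is a unit vector $u_p$ such that at most $k$ points $q\in S$ satisfy $u_p^\top(p-q)<s$. We first show that at most $Cks^{-a}$ points are $(k,s)$-exposed.

Join two exposed points $p,q$ if $u_p^\top(p-q)<s$ or $u_q^\top(q-p)<s$. This graph has average degree at most $2(k-1)$. By Turán's bound, it has an independent set containing at least a fraction $1/(2k)$ of its vertices.

For each $p$ in that set, choose $\lambda_p\ge1$ so that $w_p=p+\lambda_pu_p$ has norm $2$. The inequality $\|\xi+\xi'\|^2\ge4\xi^\top\xi'$ gives, for distinct $p,q$ in the set,

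$$\|w_p-w_q\|^2\ge4(p-q)^\top(\lambda_pu_p-\lambda_qu_q)\ge8s.$$

A sphere of radius $2$ contains at most $Cs^{-a}$ points with this separation. This proves the count.

Now let $k$ range over the powers of two $1,2,4,\dots$ below $2n$, and put $s_k=C_1k\psi(n)$. We bound the number of points that are $(k,s_k)$-exposed for some $k$ with $s_k\le2$.

- If $d\ge4$, this number is at most $CC_1^{-a}n\sum_kk^{1-a}$. The sum is bounded because $a>1$.
- If $d\le3$, then $s^{-a}\le2/s$ on $(0,2]$. The number is at most $\sum_kCn/(C_1\ln(2n))\le Cn/C_1$.

For large $C_1$, both bounds are less than $n$. Choose a point $p$ that is not counted.

Let $K'$ be a closed convex set meeting $\mathbb B$, and suppose that $s=\operatorname{dist}(p,K')>0$. Then $s\le2$. Choose a power of two $k$ with $|S\setminus K'|\le k<2|S\setminus K'|$. Projection onto $K'$ gives a unit vector $u$ with $u^\top(p-q)\ge s$ for all $q\in K'$. Thus $p$ is $(k,s')$-exposed for every $0<s'\le s$. By the choice of $p$,

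$$s<s_k\le2C_1|S\setminus K'|\,\psi(n).\qquad∎$$
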